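# Sharp lower bounds for the averaged parameter-based Fisher information of orthogonal polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider polynomials orthogonal with respect to $t(x)^\theta d\mu(x)$, where $t$ is a polynomial. Their Fisher information with respect to $\theta$, averaged over the degrees and over a parameter interval of length two, is bounded below in terms of a dilogarithm. If $\mu$ has an almost everywhere positive density on intervals containing the zeros of $t$, the bound tends to $\pi^2/3$. The Laguerre, Jacobi and Gegenbauer polynomials attain this value. The analogous bound for $t=(1-x)/(1+x)$ is $\pi^2$, attained by the Grosjean polynomials of the second kind. An example with $t=x$ shows that no positive bound holds for all intervals of any shorter length.

## 1. Introduction

Let $\rho(x|\theta)$ be probability densities with respect to a fixed measure $\mu$. Their Fisher information with respect to $\theta$ is
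$$I(\theta)=4\int\Big\{\frac{\partial}{\partial\theta}\big[\rho(x|\theta)^{1/2}\big]\Big\}^2d\mu(x).$$
Besides its role in the Cramér–Rao inequality, this quantity has a geometric meaning [12]: $\frac12 I^{1/2}$ is the speed of the point $\rho^{1/2}$ on the unit sphere of $L^2(\mu)$.

An orthonormal polynomial determines a probability density, its Rakhmanov density, which is its square times the weight. Sánchez-Ruiz and Dehesa [13] found the Fisher information of the classical Rakhmanov densities under translations. Dehesa, Olmos and Yáñez [3] introduced the information with respect to a parameter of the weight. They evaluated it for the Laguerre, Jacobi, Gegenbauer and Grosjean polynomials, using the fact that all these weights have the form $h(x)t(x)^\theta$. Dominici [6] then treated the Meixner–Pollaczek, Meixner, Krawtchouk and Charlier families.

These works give exact values for particular weights. Here we keep $t$ and ask how small the information can be made by changing the rest of the weight.

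The following assumptions hold throughout. The measure $\mu$ is a positive Borel measure on $\mathbb R$ with infinite support, and $h$ is the density of its absolutely continuous part. The function $t$ is real and rational, with $0<t<\infty$ $\mu$-almost everywhere. The measures $d\mu_\theta=t^\theta d\mu$ have finite moments of all orders for $\theta$ in an open interval $\Theta$.

Let $\tilde y_n(x;\theta)$ be the orthonormal polynomials of $\mu_\theta$, with positive leading coefficients. As in [3], put
$$u_n(\theta)=t^{\theta/2}\,\tilde y_n(\cdot\,;\theta),\qquad I_n(\theta)=4\|\partial_\theta u_n\|^2_{L^2(\mu)}.$$
For $[a,a+2]\subset\Theta$ we study the average
$$\bar I_N(a)=\frac1{2N}\sum_{n=0}^{N-1}\int_a^{a+2}I_n(\theta)\,d\theta. \tag{1}$$
With $\mathrm{Li}_2(x)=\sum_{k\ge1}x^k/k^2$, the results are as follows.

1. If $t$ is a nonconstant polynomial, $\bar I_N(a)$ has an explicit lower bound in terms of the norms of the monic orthogonal polynomials, for every $N$ and every $\mu$ (Theorem 1). For $t=x$ it gives
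$$\liminf_{N\to\infty}\bar I_N(a)\ge2\,\mathrm{Li}_2\big(\tanh^2(L/4)\big),\qquad L=\int_{\{h>0\}}\frac{dx}x.$$
This is sharp for every $0<L\le\infty$.

2. If $t$ is a nonconstant polynomial with only real zeros, and $h>0$ almost everywhere on a one-sided neighbourhood of each zero, then $\liminf\bar I_N(a)\ge\pi^2/3$. The Laguerre, Jacobi and Gegenbauer weights give equality (Corollary 1 and Theorem 3).

3. If $t=(1-x)/(1+x)$ and $h>0$ almost everywhere near both ends of $(-1,1)$, the sharp constant is $\pi^2$. The Grosjean weight of the second kind gives equality (Theorems 2 and 3).

4. The length two in (1) cannot be reduced. For $t=x$ there is a weight $h\ge e^{-x}$ such that $I_n(\theta)\to0$ locally uniformly away from the even integers (Theorem 4).

The closest earlier inequalities known to us bound the size of the absolutely continuous spectrum of a bounded Jacobi matrix by its off-diagonal coefficients $a_n$ [5,10,14]. They correspond to the factor $t=e^x$, for which $I_n=a_n^2+a_{n+1}^2$. For polynomial $t$, the information involves a whole row of a logarithm of the Jacobi matrix, and we argue differently. We use the known fact that the step $\theta\to\theta+2$ is a QR step [8], interpolated by a flow of Toda type [4,17], and compare the path of the vectors $u_n(\theta)$ with great circles.

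Section 2 contains the lemmas. The lower bounds are proved in Sections 3 and 4, and their optimality in Section 5. Conclusions and open problems follow.

## 2. Some properties of orthogonal polynomials and orthogonal matrices

The moments of $\mu_\theta$, and hence the coefficients of $\tilde y_n$, are smooth in $\theta$. Since $|\ln t|^k\le C_{k,\varepsilon}(t^\varepsilon+t^{-\varepsilon})$, each $u_n$ is a smooth curve in $L^2(\mu)$. The first lemma is implicit in Lemma 2 and Theorem 1 of [3]. It is needed only for the examples.

**Lemma 1.** *One has $I_n(\theta)=\min_{c\in\mathbb R}\int(\ln t-c)^2u_n(\theta)^2\,d\mu$.*

**Proof.** Put $f=\ln t$ and $f_{nk}=\langle fu_n,u_k\rangle$, and write $\partial_\theta\tilde y_n=\sum_{k\le n}\tilde A_k\tilde y_k$. Differentiating the orthonormality relations gives $\tilde A_k=-f_{nk}$ for $k<n$, and $\tilde A_n=-f_{nn}/2$. Hence
$$2\partial_\theta u_n=(f-f_{nn})u_n-2\sum_{k<n}f_{nk}u_k.$$
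This is the vector $(f-f_{nn})u_n$ with the signs of its components along $u_0,\dots,u_{n-1}$ reversed. So $I_n=\|(f-f_{nn})u_n\|^2$, which is the stated minimum. ∎

Let $\nu$ be a measure with infinite support and finite moments. Denote its orthonormal polynomials by $p_n[\nu]$ and the norms of its monic orthogonal polynomials by $d_n[\nu]$. Put
$$K_n(z;\nu)=\sum_{k=0}^n|p_k[\nu](z)|^2=\max_{\deg p\le n}\frac{|p(z)|^2}{\int|p|^2d\nu}.$$
For a real polynomial $P=c\prod_{j=1}^m(x-z_j)$, define
$$r_n[P,\nu]=\int P\,p_n[P^2\nu]\,p_{n+m}[\nu]\,d\nu=\frac{c\,d_{n+m}[\nu]}{d_n[P^2\nu]}. \tag{2}$$
The second equality follows by comparing leading coefficients. By the Cauchy–Schwarz inequality, $0<|r_n|\le1$.

Below, $E$ always denotes a finite union of nondegenerate compact intervals. Its Green function with pole at infinity is $g_E$, with $g_E=0$ on $E$. We use two classical facts about polynomials $p$ of degree at most $N$.

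- The Bernstein–Walsh inequality [11]: $|p(z)|\le e^{Ng_E(z)}\max_E|p|$.
- The Erdős–Turán criterion [16, Chapters 3 and 4]: if $\nu$ has an almost everywhere positive density on $E$, then $\max_E|p|\le e^{o(N)}\|p\|_{L^2(\nu)}$, uniformly in $p$.

**Lemma 2.** *Let $\nu_0=\nu$ and $d\nu_j=|x-z_j|^2d\nu_{j-1}$. Then*
$$\prod_{n<N}r_n[P,\nu]^2=\prod_{j=1}^m\frac{K_{m-j}(z_j;\nu_{j-1})}{K_{N+m-j}(z_j;\nu_{j-1})}. \tag{3}$$
*If $\nu$ has an almost everywhere positive density on $E$, then*
$$\liminf_{N\to\infty}\Big(\prod_{n<N}r_n[P,\nu]^2\Big)^{1/N}\ge\exp\Big(-2\sum_{j=1}^mg_E(z_j)\Big). \tag{4}$$

**Proof.** The number $d_n[|x-z|^2\nu]$ is the least $L^2(\nu)$ norm of a complex monic polynomial of degree $n+1$ vanishing at $z$. Such a polynomial has the form
$$d_{n+1}[\nu]\Big(p_{n+1}+\sum_{k\le n}c_kp_k\Big),\qquad\text{with }\ \sum_{k\le n}c_kp_k(z)=-p_{n+1}(z).$$
The least value of $\sum|c_k|^2$ is $|p_{n+1}(z)|^2/K_n(z;\nu)$. Therefore
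$$\frac{d_{n+1}[\nu]^2}{d_n[|x-z|^2\nu]^2}=\frac{K_n(z;\nu)}{K_{n+1}(z;\nu)}.$$
Since $P^2\nu=c^2\nu_m$, applying this identity $m$ times gives
$$r_n[P,\nu]^2=\prod_{j=1}^m\frac{K_{n+m-j}(z_j;\nu_{j-1})}{K_{n+m-j+1}(z_j;\nu_{j-1})}.$$
The product over $n$ telescopes to (3). Under the additional hypothesis, the two facts above give $\limsup K_N(z;\nu_j)^{1/N}\le e^{2g_E(z)}$ for every $j$ and $z$. This proves (4). ∎

The next lemma adapts the shifting argument behind Remez's inequality (see [7]) to the logarithmic measure $dx/x$.

**Lemma 3.** *Let $w$ be the density of the absolutely continuous part of $\nu$. If $\{x>0:w(x)>0\}$ has logarithmic measure $L\in(0,\infty]$, then*
$$\limsup_{N\to\infty}K_N(0;\nu)^{1/N}\le\coth^2(L/4).$$

**Proof.** Fix $0<\ell<L$. Choose $\varepsilon>0$ and a compact set $F\subset(0,\infty)$ of logarithmic measure at least $\ell+\varepsilon$ on which $xw(x)\ge\varepsilon$.

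Let $\deg p\le N$, $\int|p|^2d\nu=1$ and $p(0)\ne0$. By Markov's inequality, the compact set $F'=\{x\in F:|p(x)|\le1/\varepsilon\}$ has logarithmic measure at least $\ell$. Define
$$\Phi(x)=\exp\int_{F'\cap(0,x]}\frac{dy}y.$$
This function is continuous and is constant on each gap of $F'$, so $\Phi(F')\supset[1,e^\ell]$. For $x,\xi>0$, the ratio $\Phi(x)/\Phi(\xi)$ lies between $1$ and $x/\xi$. Writing $p(x)=p(0)\prod_i(1-x/\zeta_i)$, we obtain
$$\Big|1-\frac{\Phi(x)}{\Phi(|\zeta_i|)}\Big|\le\Big|1-\frac x{|\zeta_i|}\Big|\le\Big|1-\frac x{\zeta_i}\Big|.$$
Thus the polynomial $p(0)\prod_i(1-y/\Phi(|\zeta_i|))$ is bounded by $1/\varepsilon$ on $[1,e^\ell]$. Since $g_{[1,e^\ell]}(0)=\ln\coth(\ell/4)$, the Bernstein–Walsh inequality gives $|p(0)|\le\varepsilon^{-1}\coth^N(\ell/4)$. Let $N\to\infty$ and then $\ell\to L$. ∎

The last two lemmas produce the dilogarithm. Lemma 4 is related to the moment inequalities on the line of Baernstein, Laugesen and Pritsker [1]. Its proof writes a function as an integral of Green functions, an idea of Buyarov and Rakhmanov [2]. Points of the unit circle are written $e^{i\phi}$ with $|\phi|\le\pi$.

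**Lemma 4.** *Let $0<r\le1$. If a probability measure $\sigma$ on the unit circle satisfies $\int\ln|z-e^{i\phi}|\,d\sigma\ge\ln r$ for all $|z|=1$, then*
$$\int\phi^2\,d\sigma\ge2\,\mathrm{Li}_2(r^2).$$

**Proof.** Put $y=|\sin(\phi/2)|$ and $G(s)=\operatorname{arccosh}\max(s,1)$. For $0<v<1$, let $\omega_v$ be the distribution of $e^{i\chi}$, where $\sin(\chi/2)=v\cos\tau$ and $\tau$ is uniform on $[0,\pi]$. This distribution is symmetric in $\chi$. We have
$$|e^{i\phi}-e^{i\chi}|\,|e^{i\phi}-e^{-i\chi}|=4|y^2-v^2\cos^2\tau|,$$
and the potential of the arcsine law is
$$\frac1\pi\int_0^\pi\ln|y\pm v\cos\tau|\,d\tau=\ln\frac v2+G(y/v).$$
Hence $\int\ln|z-e^{i\phi}|\,d\omega_v(z)=\ln v+G(y/v)$. The kernel is bounded above, so we may integrate the hypothesis against $\omega_v$ and exchange the integrals. This gives
$$\int G(y/v)\,d\sigma\ge\ln(r/v). \tag{5}$$

Next,
$$\phi^2=4\arcsin^2y=8\int_0^1G(y/v)\frac{v\,dv}{1-v^2}. \tag{6}$$
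Indeed, the last expression vanishes at $y=0$, and its derivative for $0<y<1$ is
$$8\int_0^y\frac{v\,dv}{(1-v^2)\sqrt{y^2-v^2}}=8\int_0^y\frac{ds}{1-y^2+s^2}=\frac{8\arcsin y}{\sqrt{1-y^2}}.$$
The case $y=1$ follows by monotone convergence.

Integrate (6) against $\sigma$, using (5) for $v<r$ and $G\ge0$ for $v\ge r$. We get
$$\int\phi^2d\sigma\ge8\int_0^r\ln\frac rv\,\frac{v\,dv}{1-v^2}=2\sum_{k\ge1}\frac{r^{2k}}{k^2}.\qquad∎$$

For a real square matrix $B$ of norm at most one, define
$$\mathcal E(B)=\operatorname{tr}\arccos^2\Big(\frac{B+B^T}2\Big).$$
Rows and columns are numbered from zero.

**Lemma 5.** *Let $m\ge1$, and let $Q$ be a real $(N+m)\times N$ matrix with orthonormal columns. Suppose that $Q_{kn}=0$ for $k>n+m$, and that $\prod_{n<N}|Q_{n+m,n}|=r^N$ with $r>0$. Then the upper $N\times N$ block $B$ of $Q$ satisfies*
$$\mathcal E(B)\ge2N\,\mathrm{Li}_2(r^2)-2\pi^2m.$$

**Proof.** We chain many copies of $Q$ and apply Lemma 4 to the eigenvalues of the resulting orthogonal matrix.

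Append $m$ columns to $Q$ to obtain an orthogonal matrix $U$. Fix $s\ge1$ and put $M=sN+m$. For $1\le i\le s$, let $U_i$ act on $\mathbb R^M$ as $U$ on the coordinates $(i-1)N,\dots,iN+m-1$, and as the identity on the others. Let $W=U_1\cdots U_s$, with eigenvalues $e^{i\phi_1},\dots,e^{i\phi_M}$. Then $\mathcal E(W)=\sum_j\phi_j^2$.

*An upper bound for $\mathcal E(W)$.* The matrix $U-(B\oplus\mathrm{Id}_m)$ has rank at most $2m$. Replacing the factors of $W$ one at a time, we see that $W-D$ has rank at most $2ms$, where
$$D=B\oplus\dots\oplus B\oplus\mathrm{Id}_m\qquad(s\text{ copies of }B).$$
The symmetric parts of $W$ and $D$ have the same compression $C$ to $\ker(W-D)$. The function $\arccos^2$ is monotone with values in $[0,\pi^2]$. By Cauchy's interlacing theorem, both $\mathcal E(W)$ and $\mathcal E(D)$ therefore lie between $\mathcal E(C)$ and $\mathcal E(C)+2\pi^2ms$. Consequently
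$$\sum_j\phi_j^2\le s\big(\mathcal E(B)+2\pi^2m\big). \tag{7}$$

*A lower bound for the potential.* Let $n=(i-1)N+n'$ with $0\le n'<N$. The factors $U_j$ with $j>i$ fix the basis vector $e_n$. Those with $j<i$ act only on coordinates of index less than $n+m$. Hence
$$W_{kn}=0\quad(k>n+m),\qquad W_{n+m,n}=Q_{n'+m,n'}.$$
For $|z|=1$, the last $sN$ rows and first $sN$ columns of $W-z$ thus form a triangular matrix whose determinant has modulus $r^{sN}$.

A minor of order $sN$ is bounded by the product of the $sN$ largest singular values. The singular values of $W-z$ are the numbers $|z-e^{i\phi_j}|$. So, for $0<\varepsilon<1$,
$$sN\ln r\le\sum_{j=1}^M\ln\max\big(|z-e^{i\phi_j}|,\varepsilon\big)+m\ln\frac1\varepsilon. \tag{8}$$

Let $\sigma$ be a weak limit point of the eigenvalue distributions of $W$ as $s\to\infty$. Divide (8) by $M$, pass to this limit, and then let $\varepsilon\to0$. This shows that $\sigma$ satisfies the hypothesis of Lemma 4. Dividing (7) by $M$ and passing to the same limit gives
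$$2\,\mathrm{Li}_2(r^2)\le\int\phi^2d\sigma\le\frac{\mathcal E(B)+2\pi^2m}N.\qquad∎$$

## 3. Lower bounds for weights of Laguerre, Jacobi and Gegenbauer type

In this section $t$ is a polynomial. The classical cases are $t=x$, $t=1-x$ and $t=1-x^2$. We write $d_n(\theta)=d_n[\mu_\theta]$.

**Theorem 1.** *Let $t$ be a polynomial of degree $m\ge1$ with leading coefficient $c$, and let $[a,a+2]\subset\Theta$. For every $N\ge1$,*
$$\bar I_N(a)\ge2\,\mathrm{Li}_2(R_N)-\frac{2\pi^2m}N,\qquad R_N=\Bigg(\prod_{n=0}^{N-1}\frac{c^2\,d_{n+m}^2(a)}{d_n^2(a+2)}\Bigg)^{1/N}. \tag{9}$$

**Remark.** The measure may be discrete, singular or of unbounded support, and its moment problem may be indeterminate. By (2), $0<R_N\le1$. When $R_N$ is close to one, most of the vectors $u_n(a+2)$ are close to $\operatorname{sgn}(c)\,u_{n+m}(a)$, so the parameter step acts like a shift. The constant $2\,\mathrm{Li}_2(1)=\pi^2/3$ is the mean square of the uniformly distributed eigenangle of a shift.

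**Proof.** We have $u_n(a+2)=t^{a/2}\cdot t\,\tilde y_n(\cdot\,;a+2)$, and $t\,\tilde y_n$ is a polynomial of degree $n+m$. Therefore
$$u_n(a+2)=\sum_{k=0}^{n+m}Q_{kn}\,u_k(a),\qquad0\le n<N.$$
The matrix $Q$ has orthonormal columns, and $Q_{n+m,n}=r_n[t,\mu_a]$. So Lemma 5 applies to its upper block $B$, with $r^2=R_N$.

Let $v_1,\dots,v_N$ be a real orthonormal eigenbasis of $(B+B^T)/2$, with eigenvalues $\lambda_j$. The curves
$$w_j(\theta)=\sum_{n<N}(v_j)_n\,u_n(\theta)$$
lie on the unit sphere of the real space $L^2(\mu)$, and
$$\langle w_j(a),w_j(a+2)\rangle=v_j^TBv_j=\lambda_j.$$
The length of a curve on the sphere is at least the angle between its endpoints. Together with the Cauchy–Schwarz inequality, this gives
$$\arccos^2\lambda_j\le\Big(\int_a^{a+2}\|w_j'\|\,d\theta\Big)^2\le2\int_a^{a+2}\|w_j'\|^2d\theta. \tag{10}$$
Because the $v_j$ are orthonormal,
$$\sum_j\|w_j'\|^2=\sum_{n<N}\|u_n'\|^2=\frac14\sum_{n<N}I_n.$$
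Summing (10) over $j$ gives $\mathcal E(B)\le N\bar I_N(a)$. Lemma 5 now yields (9). ∎

**Corollary 1.** *In the setting of Theorem 1, let $z_1,\dots,z_m$ be the zeros of $t$, and suppose that $h>0$ almost everywhere on $E$. Then*
$$\liminf_{N\to\infty}\bar I_N(a)\ge2\,\mathrm{Li}_2(e^{-2\gamma}),\qquad\gamma=\sum_{j=1}^mg_E(z_j). \tag{11}$$
*In particular, if all the zeros lie in $E$, possibly at endpoints, then $\liminf\bar I_N(a)\ge\pi^2/3$.*

**Corollary 2.** *Let $t=x$, let $[a,a+2]\subset\Theta$, and let $\{h>0\}$ have logarithmic measure $L\in(0,\infty]$. Then*
$$\liminf_{N\to\infty}\bar I_N(a)\ge2\,\mathrm{Li}_2\big(\tanh^2(L/4)\big). \tag{12}$$

Corollary 1 follows from (9) and (4). For Corollary 2, Eq. (3) gives $R_N^N=K_0(0;\mu_a)/K_N(0;\mu_a)$, and Lemma 3 applies.

## 4. Lower bound for weights of Grosjean type

The Grosjean factor $(1-x)/(1+x)$ has a finite negative limit at infinity. For such factors the step $\theta\to\theta+2$ nearly reverses the vectors $u_n$, and the constant is larger.

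**Theorem 2.** *Let $t=P/S$, where $P$ and $S$ are coprime real polynomials of the same degree $m\ge1$ whose leading coefficients have opposite signs. Suppose that $h>0$ almost everywhere on a set $E$ containing all the zeros of $PS$. If $[a,a+2]\subset\Theta$, then*
$$\liminf_{N\to\infty}\bar I_N(a)\ge\pi^2.$$

**Proof.** Let $q_n$ be the orthonormal polynomials of the measure $P^2\mu_a=S^2\mu_{a+2}$. Then
$$\xi_n=Pq_nt^{a/2}=Sq_nt^{(a+2)/2}$$
is a unit vector in $L^2(\mu)$. By (2), the numbers
$$r_n=\langle\xi_n,u_{n+m}(a)\rangle=r_n[P,\mu_a],\qquad r_n'=\langle\xi_n,u_{n+m}(a+2)\rangle=r_n[S,\mu_{a+2}]$$
have opposite signs. Put $\varepsilon_n=\arccos|r_n|+\arccos|r_n'|\in[0,\pi]$. By the triangle inequality on the sphere, the angle between $u_{n+m}(a)$ and $u_{n+m}(a+2)$ is at least $\pi-\varepsilon_n$. As in (10),
$$\frac12\int_a^{a+2}I_{n+m}(\theta)\,d\theta\ge(\pi-\varepsilon_n)^2\ge\pi^2-2\pi\varepsilon_n.$$
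By (4), $\sum_{n<N}\ln(1/|r_nr_n'|)=o(N)$. Since $\arccos^2r\le2\ln(1/r)$ for $0<r\le1$, it follows that $\sum_{n<N}\varepsilon_n^2=o(N)$, and hence $\sum_{n<N}\varepsilon_n=o(N)$. Averaging over $n$ proves the theorem. ∎

## 5. Optimality of the constants and of the parameter interval

**Theorem 3.**

*(a) Let $[a,a+2]$ lie in the parameter range of the family. Then $\bar I_N(a)\to\pi^2/3$ for the Laguerre polynomials, the Jacobi polynomials (in either parameter) and the Gegenbauer polynomials. For the Grosjean polynomials of the second kind, $\bar I_N(a)\to\pi^2$.*

*(b) Let $t$ be a nonconstant polynomial whose zeros $z_j$ are real and simple, and let $\gamma>0$. There is a set $E$ with $\sum_jg_E(z_j)=\gamma$ such that, for Lebesgue measure on $E$ and every $a$,*
$$\bar I_N(a)\to2\,\mathrm{Li}_2(e^{-2\gamma}).$$

*In particular, (12) is sharp for every $L\in(0,\infty]$.*

**Remark.** For the Grosjean polynomials of the second kind, $h=1+x$ on $(-1,1)$ and $\Theta=(-1,2)$. Those of the first kind have a parameter range of length one, so (1) is not defined for them.

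**Proof.** (a) We take limits in the formulas of [3]. By Theorem 1 there,
$$I_n=2\sum_{k<n}\tilde A_k^2-2\,\partial_\theta\tilde A_n.$$
The last term equals $\partial_\theta^2\ln d_n^2(\theta)$. For each of these families it is a fixed linear combination of trigamma values at points $n+O(1)$ or $2n+O(1)$, so it is $O(1/n)$.

For the Laguerre polynomials,
$$|\tilde A_k|=\frac1{n-k}\Big[\frac{(k+1)_{n-k}}{(k+\alpha+1)_{n-k}}\Big]^{1/2}.$$
For the first Jacobi parameter, with $b=\alpha+\beta+1$,
$$\tilde A_k=\frac1{(n-k)(n+k+b)}\Big[\frac{(k+\beta+1)_{n-k}\,(k+1)_{n-k}\,(2n+b)(2k+b)}{(k+\alpha+1)_{n-k}\,(k+b)_{n-k}}\Big]^{1/2},$$
where the common factor $b$ is cancelled when $k=0$. For the second Jacobi parameter, exchange $\alpha$ and $\beta$ and multiply by $(-1)^{n-k}$. By the chain rule, the Gegenbauer and Grosjean coefficients are respectively the sum and the difference of the two Jacobi coefficients.

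Stirling's formula gives, locally uniformly in the parameters,
$$\tilde A_k^2\le\frac C{(n-k)^2}\Big(\frac{k+1}{n+1}\Big)^\kappa.$$
Here $\kappa=\alpha$ in the Laguerre case and $\kappa=2\min(\alpha,\beta)+1$ in the others. As $\kappa>-1$, the terms with $k<n/2$ contribute $O(n^{-1}\ln n)$. The remaining terms are bounded by $2C/j^2$, where $j=n-k$.

For fixed $j$, the limit of $|\tilde A_{n-j}|$ is $1/j$ for Laguerre and Jacobi, $(1+(-1)^j)/j$ for Gegenbauer, and $(1-(-1)^j)/j$ for Grosjean. Thus $I_n(\theta)$ converges, boundedly on $[a,a+2]$, to
$$\sum_{j\ge1}\frac2{j^2}=\frac{\pi^2}3,\qquad\sum_{j\ \mathrm{even}}\frac8{j^2}=\frac{\pi^2}3,\qquad\sum_{j\ \mathrm{odd}}\frac8{j^2}=\pi^2,$$
respectively.

(b) Put $r=e^{-\gamma}$ and $J=[\delta(1-r)^2,\delta(1+r)^2]$. For small $\delta>0$, the complex preimage $E=t^{-1}(J)$ consists of $m=\deg t$ real intervals. We have $g_E=m^{-1}g_J\circ t$ and $g_J(0)=\gamma$, so $\sum_jg_E(z_j)=\gamma$. The same identity shows that $t$ carries the equilibrium measure of $E$ to that of $J$. The latter is the distribution of $\delta|1+re^{i\tau}|^2$ for $\tau$ uniform on $[0,\pi]$.

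For a measure supported on $E$ with almost everywhere positive density there, the averages of the first $N$ Rakhmanov densities converge weakly to the equilibrium measure of $E$ [15]. Since $\ln t$ is continuous on $E$, Lemma 1 with $c=\ln\delta$ and dominated convergence give
$$\limsup_{N\to\infty}\bar I_N(a)\le\frac1\pi\int_0^\pi\big(\ln|1+re^{i\tau}|^2\big)^2d\tau=2\,\mathrm{Li}_2(r^2).$$
The last equality is Parseval's identity. Corollary 1 gives the opposite inequality.

For $t=x$, the set $E=J$ has logarithmic measure $L$ with $\tanh(L/4)=r$. So (12) is sharp for finite $L$. The Laguerre weight covers $L=\infty$. ∎

We now show that the lower bound can fail completely on shorter parameter intervals, even for a weight that dominates the Laguerre weight.

**Theorem 4.** *Let $t=x$ and $x_k=\exp((k!)^2)$. Let $d\mu=h\,dx$ on $(0,\infty)$, where*
$$h(x)=e^{-x}+\sum_{k\ge1}x_k^{-2k}\,\chi_{[x_k,x_k+1]}(x).$$
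*All moments of $\mu_\theta$ are finite for $\theta>-1$, and $\liminf\bar I_N(a)\ge\pi^2/3$ for every $a>-1$. Nevertheless, $I_n(\theta)\to0$ uniformly on compact subsets of $(-1,\infty)\setminus2\mathbb Z$.*

**Proof.** The moment series converge because of the factors $x_k^{-2k}$, and the lower bound is Corollary 2. For the last assertion we show that the $n$th Rakhmanov density concentrates on a single interval $[x_k,x_k+1]$.

Fix an integer $l\ge-1$ and $0<\eta<1$. Let $\theta=2l+\tau$ range over a compact subset of $(-1,\infty)$ on which $\eta\le\tau\le2-\eta$. All estimates below are uniform on this set as $n\to\infty$. Put $k=n+l$ and $X=x_k$, so that $2n+\theta=2k+\tau$. Since $\ln X=k^2\ln x_{k-1}$, we have
$$n^{O(n)}x_{k-1}^{O(n)}=X^{o(1)}.$$

Split $\mu_\theta=\nu_-+\nu_0+\nu_+$. The part $\nu_-$ comes from $e^{-x}$ and the terms of index less than $k$, the part $\nu_0$ from the $k$th term, and $\nu_+$ from the later terms. Then
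$$\int(1+x)^{2n}(1+\ln^2x)\,d\nu_-\le X^{o(1)},\qquad M:=\int x^{2n}d\nu_0\sim X^\tau, \tag{13}$$
and
$$\int x^{2n}(1+\ln^2x)\,d\nu_+\le C\sum_{j>k}x_j^{-\eta}\ln^2x_j=o(1). \tag{14}$$

Let $\|p\|_1$ be the sum of the moduli of the coefficients of $p$. The density of $\nu_-$ is bounded below on $[1,2]$, and the coefficient sums of the orthonormal Legendre polynomials of $[1,2]$ grow at most geometrically. Expanding in these polynomials gives
$$\|p\|_1^2\le C^{n+1}\int p^2d\nu_-\qquad(\deg p\le n). \tag{15}$$

Now let $p$ be the monic orthogonal polynomial of degree $n$ for $\mu_\theta$. By its minimal property,
$$d_n^2\le\int x^{2n}d\mu_\theta\le M+X^{o(1)}.$$
So (15) gives $\|p\|_1\le X^{\tau/2+o(1)}$. For $x\ge X$ it follows that
$$\Big|\frac{p(x)}{x^n}-1\Big|\le\frac{\|p\|_1}X=O(X^{-\eta/3}). \tag{16}$$
Hence $\int p^2d\nu_0=M(1+O(X^{-\eta/3}))$, and therefore
$$d_n^2\sim M,\qquad\int p^2d\nu_-\le d_n^2-\int p^2d\nu_0=O(MX^{-\eta/3}).$$
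A second use of (15) improves the coefficient bound to $\|p\|_1^2\le MX^{-\eta/3+o(1)}$.

By Lemma 1,
$$I_n(\theta)\le d_n^{-2}\int p^2\ln^2(x/X)\,d\mu_\theta.$$
We estimate the contributions of the three parts to the right-hand side.

- For $\nu_-$, use $|p(x)|\le\|p\|_1(1+x)^n$ and (13). The contribution is at most $X^{-\eta/3+o(1)}$.
- For $\nu_0$, use $|\ln(x/X)|\le1/X$. The contribution is at most $X^{-2}$.
- For $\nu_+$, use (16) and (14). The contribution is $o(1/M)$.

All three tend to zero. ∎

## 6. Conclusions and open problems

The Laguerre, Jacobi, Gegenbauer and second-kind Grosjean polynomials solve an extremal problem. Each family minimizes the limit inferior of the average (1) among all measures with the same factor $t$ whose density is almost everywhere positive on one side of each zero and pole of $t$. For $t=x$, Theorem 4 shows that the parameter interval cannot be shortened: the average information over $[\eta,2-\eta]$ can tend to zero for every $\eta\in(0,1)$.

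Three questions remain open here.

1. Which measures give equality in (11)?
2. The weight in Theorem 4 has unbounded support. If $t=x$, the support is compact and $h>0$ almost everywhere on some interval $(0,\delta)$, is $\limsup_nI_n(\theta)\ge\pi^2/3$ at every fixed $\theta$?
3. Is there an analogue of (9) for weights of Pollaczek or Wilson type, in which the parameter does not enter as a power?
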